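# Peak Age of Actuation Without Feedback: The Finite-Battery Limit to Within Two Energy Packets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a battery-powered actuator that receives status updates and wireless power over a shared memoryless channel and returns no feedback. Its Age of Actuation (AoA) has so far been optimized over random access. We treat all feedback-free schedules of finitely many transmission modes. Our main result is an explicit lower bound on the rate of updates missed for lack of energy. The bound holds for every battery size and depends on the schedule only through its mode frequencies. It is achievable with two more packets of storage, and one more is not always enough. This determines the minimum average peak AoA to within two energy packets. We also identify exactly optimal schedules. With two modes, a mechanical (Sturmian) schedule is optimal for every battery size. With any number of unreliable modes in general position, one is optimal for all sufficiently large batteries. For the time-average AoA we prove only near-optimality, in two-mode systems with rare misses.

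## I. Introduction

An actuator can use an update only if it has the energy to act. Nikkhah, Ephremides, and Pappas [1] introduced the *Age of Actuation (AoA)*, the time since the last action, to capture this dependence, which the Age of Information (AoI) ignores. In their system the power transmitter interferes with the data transmitter, and neither observes the receiver. They optimize two random access probabilities and leave dynamic optimization open.

The underlying question is how well *any* system of this kind can perform. Every slot used for charging degrades the data link, and the transmitters must divide the channel without seeing the battery. The state of this control problem is the whole distribution of the battery level.

Later work adds missed actuations [2] and data caching [3] under randomized policies. Dynamic policies are studied in [4], with ambient energy and full feedback. Feedback-free AoI is optimized in [5] for an infinite battery at the transmitter. Our battery recursion also appears in coding for joint energy and information transfer, where [6] evaluates particular code families. We know of no bound in these models that captures the finite-battery loss of every feedback-free schedule.

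Whether varying rates can outperform constant ones is a question going back to Ross [7]; see [8] for a recent negative answer in a deterministic flow model. In our slotted system, scheduling does help. The root of a time-averaged cumulant function, which enters our bound, is familiar from periodic risk models [9], and our achievability proof uses the exponential weighting of that theory. The optimality of mechanical sequences in open-loop control originates with Hajek [10] and was developed in [11], and in [12] for single-buffer queues. Section IV-A adapts that approach. To our knowledge, Lemma 2 and the reduction to two modes in Section IV-B are new.

We obtain the following results.

- For any mode frequencies, the least rate of missed actuations lies between one explicit expression evaluated at battery sizes $m$ and $m-2$ (Theorem 1). This gives the minimum peak AoA to within two packets.
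- With two modes, a mechanical schedule minimizes the peak AoA for every $m$ (Theorem 2). This covers both numerical setups of [1] and time-switching receivers.
- With finitely many unreliable modes in general position, a mechanical schedule on at most two of them is optimal for all sufficiently large $m$ (Theorem 3).

The objective optimized in [1] is the reciprocal of the actuation rate, that is, the average *peak* AoA. It equals the time average when actuations form a Bernoulli process, but not in general; compare [4, Theorem 3]. Our optimality results concern this objective. Section IV-C gives a partial result for the time average.

## II. System Model

### A. Modes and schedules

In slot $t$ the transmitters use a mode $a_t$ from a finite set $\mathcal A$. A mode $a=(d_a,e_a)$ delivers a data packet with probability (w.p.) $d_a$ and an energy packet w.p. $e_a$. The corresponding indicators $D_t,E_t$ are independent of each other and across slots. The active modes of [1] are
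$$(P_{d1},0),\qquad (P_{d12},P_{e12}),\qquad (0,P_{e2}),$$
for data only, both transmitters, and power only, with $P_{d12}\le P_{d1}$. Further modes can represent other power levels or splitting ratios.

A *schedule* is a sequence of modes fixed in advance, and a *word* is a finite such sequence. A schedule has *frequencies* $\nu$ if the fraction of slots using $a$ converges to $\nu_a$ for every $a$.

The battery holds $m\ge1$ packets. A received update triggers an actuation if an energy packet is stored or arrives in the same slot. With $\xi_t=E_t-D_t$ and $[x]=\min\{m,\max\{0,x\}\}$, the battery level satisfies
$$B_t=[B_{t-1}+\xi_t],\qquad B_0=0 .$$
For mode $a$, write
$$u_a=\Pr(\xi=1),\quad w_a=\Pr(\xi=-1),\quad \mu_a=e_a-d_a,\quad \sigma_a^2=\operatorname{Var}\xi,$$
$$M_a(z)=\mathbb E z^{-\xi}=(1-d_a+d_az)(1-e_a+e_a/z).$$
We use $d_\nu,\mu_\nu,\sigma_\nu^2$ for the $\nu$-averages of $d_a,\mu_a,\sigma_a^2$.

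### B. Performance metrics

A *miss* occurs when $B_{t-1}+\xi_t=-1$, and an *overflow* when $B_{t-1}+\xi_t=m+1$. Their probabilities are
$$\ell_t=w_{a_t}\Pr(B_{t-1}=0),\qquad o_t=u_{a_t}\Pr(B_{t-1}=m).$$
Conservation of energy gives
$$\sum_{t\le n}(o_t-\ell_t)=\sum_{t\le n}\mu_{a_t}-\mathbb EB_n. \tag{1}$$

The *miss rate* is $\liminf_n n^{-1}\sum_{t\le n}\ell_t$. Let $L_m(\nu)$ be its infimum over schedules with frequencies $\nu$. The *actuation rate* is
$$R=\limsup_n \frac1n\sum_{t\le n}(d_{a_t}-\ell_t),$$
and the average peak AoA is $1/R$. Let $R_m^*$ be the supremum of $R$ over all schedules. By Fatou's lemma, randomizing the schedule cannot increase $R_m^*$, even with shared randomness.

The ages $I(t)$ and $A(t)$ start at $1$. They reset to $1$ on a data reception and on an actuation, respectively, and otherwise grow by one.

## III. Analytical Results

### A. The Evolution of the Battery

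We begin with a sample-path comparison. Checking the cases of a miss, an overflow, and neither shows that, for $b\in[0,m]$,
$$\mathbf 1\{\text{miss at }t\}+(b-B_t)^+=(b-B_{t-1}-\xi_t)^+. \tag{2}$$

**Lemma 1.** *For any initial charge $B_0$ and any $b_0,\dots,b_n\in[0,m]$, the number of misses in slots $1,\dots,n$ is at most*
$$(b_0-B_0)^++\sum_{t=1}^n(b_t-b_{t-1}-\xi_t)^+ .$$

*Proof.* For $b=b_t$, the right side of (2) is at most $(b_t-b_{t-1}-\xi_t)^++(b_{t-1}-B_{t-1})^+$. Sum over $t$. ∎

Taking $b$ to be the trajectory from another initial charge shows that the initial charge changes the number of misses by at most $m$. Taking $b$ to be the trajectory of a receiver that skips updates or discards energy shows that such a receiver never performs more actuations. In particular, extra data or energy packets cannot reduce the number of actuations, so idling is never needed to attain $R_m^*$.

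The next inequality is the basis of the converse. Its right side does not depend on the order of the modes.

**Lemma 2.** *Let $z>0$ and $Z=z^{m+1}$. Every word of length $n$ satisfies*
$$(Z-1)\sum_{t=1}^n\Big(\ell_t-\frac{o_t}{Z}\Big)\ \ge\ (m+1)\sum_{t=1}^n\log M_{a_t}(z)-m|\log Z|. \tag{3}$$

*Proof.* For $-1\le k\le m$, put
$$G_t(k)=1+(Z-1)\Pr(B_t\le k).$$
These numbers lie between $1$ and $Z$, with $G_t(-1)=1$ and $G_t(m)=Z$. We can therefore extend $G_t$ to a positive function on $\mathbb Z$ by $G_t(k+m+1)=ZG_t(k)$.

Fix $t$, abbreviate $G=G_{t-1}$, $u=u_{a_t}$, $w=w_{a_t}$, and let
$$H(k)=uG(k-1)+(1-u-w)G(k)+wG(k+1).$$
For $0\le k\le m-1$, the battery recursion gives $H(k)=G_t(k)$. Moreover,
$$G(0)=1+(Z-1)\Pr(B_{t-1}=0),\qquad G(-2)=1-\frac{Z-1}{Z}\Pr(B_{t-1}=m),$$
so
$$H(-1)=1+(Z-1)(\ell_t-o_t/Z).$$

Let $\Gamma(G)=\prod_{k=-1}^{m-1}G(k)^{1/(m+1)}$. The extension rule gives $\Gamma(G(\cdot\pm1))=z^{\pm1}\Gamma(G)$. The geometric mean is concave, and hence
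$$\Gamma(H)\ge\big(u/z+1-u-w+wz\big)\Gamma(G)=M_{a_t}(z)\Gamma(G).$$
With $\Phi_t=\sum_{k=0}^{m-1}\log G_t(k)$, this reads
$$\log H(-1)+\Phi_t-\Phi_{t-1}\ge(m+1)\log M_{a_t}(z).$$
Now use $\log x\le x-1$, sum over $t$, and note that $|\Phi_n-\Phi_0|\le m|\log Z|$. ∎

### B. The Rate of Missed Actuations

Define
$$K_\nu(z)=\sum_a\nu_a\log M_a(z).$$
This function is convex in $y=\log z$, and
$$K_\nu=-\mu_\nu y+\tfrac12\sigma_\nu^2y^2+O(y^3). \tag{4}$$
If $\mu_\nu\ne0$, the set $\{z:K_\nu(z)\le0\}$ is an interval with one endpoint at $1$. Let $z_\nu\in[0,\infty]$ be its other endpoint. For $m\ge0$, set
$$\lambda_m(\nu)=\begin{cases}\dfrac{\mu_\nu}{z_\nu^{\,m+1}-1},&\mu_\nu\ne0,\\[3mm] \dfrac{\sigma_\nu^2}{2(m+1)},&\mu_\nu=0.\end{cases} \tag{5}$$
The first expression is read as $0$ when $z_\nu=\infty$.

**Theorem 1.** *For every finite set of modes and every $\nu$,*
$$\lambda_m(\nu)\ \le\ L_m(\nu)\ \le\ \lambda_{m-2}(\nu), \tag{6}$$
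*where the lower bound holds for $m\ge1$ and the upper bound for $m\ge2$. The lower bound is an equality when $\nu$ is concentrated on one mode. In the upper bound, $m-2$ cannot in general be replaced by $m-1$.*

*Proof. Lower bound.* Take a subsequence along which the average of $\ell_t$ tends to $\ell$. By (1), the average of $o_t$ tends to $\ell+\mu_\nu$. For every $z\ne1$, (3) then gives
$$\ell\ge\frac{\mu_\nu}{Z-1}+\frac{(m+1)Z\,K_\nu(z)}{(Z-1)^2}.$$
If $\mu_\nu=0$, let $z\to1$ and use (4). If $\mu_\nu\neq0$ and $0<z_\nu<\infty$, take $z=z_\nu$. For $z_\nu=\infty$ and $z_\nu=0$, the claim is just $\ell\ge0$ and $\ell+\mu_\nu\ge0$, respectively.

*Construction of a schedule.* If $\mu_\nu\ne0$, choose $z\ne1$ with $K_\nu(z)\le0$ and put $\delta_a=-\log M_a(z)/\log z$. If $\mu_\nu=0$, put $\delta_a=\mu_a$. In both cases $\delta_a\in[-1,1]$. Let $\bar\delta=\sum_a\nu_a\delta_a$ and
$$x_t=\sum_{s\le t}(\delta_{a_s}-\bar\delta).$$
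We construct a schedule with frequencies $\nu$ that keeps $x_t$ in an interval of length $2$. If $\delta_a=\bar\delta$ on the support of $\nu$, any schedule on that support with these frequencies will do.

Otherwise, split the support into the classes $\delta_a\ge\bar\delta$ and $\delta_a<\bar\delta$. For each class, fix a sequence of its modes with the conditional frequencies. In slot $t$, use the next term of the first sequence if $x_{t-1}<0$, and of the second otherwise. Then $x_t$ stays between $\min_a\delta_a-\bar\delta$ and $\max_a\delta_a-\bar\delta$. The two classes have mean increments of strictly opposite signs, so boundedness of $x_t$ forces them to be used in the proportions given by $\nu$.

Add a constant to $x_t$ so that $0\le x_t\le2$. Let $\ell$ be any subsequential limit of the average miss probability of this schedule.

*Upper bound for $\mu_\nu\neq0$.* Let $Y_t=\mathbb Ez^{x_t-B_t}$. Since $z^{\delta_a}M_a(z)=1$,
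$$\mathbb Ez^{x_t-B_{t-1}-\xi_t}=\exp(K_\nu(z))\,Y_{t-1}\le Y_{t-1}.$$
Accounting for misses and overflows gives
$$Y_t\le Y_{t-1}-(z-1)z^{x_t}(\ell_t-o_t/Z).$$
Sum over $t$ and use $Y_t\ge0$, $0\le x_t\le2$, and (1). For $z>1$ we obtain $z^{m-1}\ell\le\ell+\mu_\nu$, and for $z<1$ the reverse inequality. Either way,
$$\ell\le\frac{\mu_\nu}{z^{m-1}-1}.$$
Take $z=z_\nu$, or let $z$ approach $z_\nu$ if it is $0$ or $\infty$.

*Upper bound for $\mu_\nu=0$.* Let $Y_t=\mathbb E(B_t-x_t)^2$. Then
$$Y_t=Y_{t-1}+\sigma_{a_t}^2-(1+2x_t)\ell_t-(2m+1-2x_t)o_t .$$
Averaging gives $\ell+(2m-3)\ell\le\sigma_\nu^2$, as required.

*Sharpness.* Under a constant mode with $u_a,w_a>0$, the stationary battery law is proportional to $(u_a/w_a)^k$. Since $M_a(u_a/w_a)=1$, the miss rate is (5). If $w_a=0$ or $u_a=0$, the miss rate is $0$ or $w_a$, which again agrees with (5).

For the last claim, take $m=1$ and $1/2<p<1$. Use the modes $(0,1)$ and $(p,0)$ with frequencies $p/(1+p)$ and $1/(1+p)$, so that $\mu_\nu=0$. Consecutive pairs of data slots have frequency at least $(1-p)/(1+p)$. If both packets of such a pair arrive, the second is missed. Hence
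$$L_1(\nu)\ge\frac{p^2(1-p)}{1+p}>\frac{p(1-p)}{2(1+p)}=\lambda_0(\nu).\qquad∎$$

*Remark 1:* If modes are drawn independently from $\nu$, as in [1], the miss rate for $\mu_\nu\ne0$ has the form (5) with $z$ solving $\sum_a\nu_aM_a(z)=1$. Theorem 1 says that optimal scheduling replaces this equation by $\prod_aM_a(z)^{\nu_a}=1$, up to two packets of storage. The theorem holds for each $\nu$, so it also covers constraints on average transmit power and on the rate of received updates.

*Remark 2:* With independent and identically distributed energy demands, the code symbols of [6] are modes in our sense. Lemma 2 therefore bounds the battery underflow of every codeword in terms of its composition.

### C. Peak Age of Actuation

Let $U_m=\sup_\nu\{d_\nu-\lambda_m(\nu)\}$.

**Corollary 1.** *For $m\ge2$, we have $U_{m-2}\le R_m^*\le U_m$. The upper bound also holds for $m=1$.*

*Proof.* The lower bound follows from (6). For the upper bound, take any schedule and a subsequence along which its rate is attained and its empirical frequencies converge. The converse proof of Theorem 1 applies along that subsequence. ∎

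The gap of two packets is small enough to identify the exact leading cost of a finite battery. Define
$$g(\beta)=\max_{a\in\mathcal A}\{d_a+\beta\mu_a\},\qquad 0\le\beta\le1 .$$
Call a mode *active at* $\beta$ if it attains this maximum.

**Corollary 2.** *Suppose that $g$ has a unique minimizer $\theta\in(0,1)$, that exactly two modes are active at $\theta$, and that their zero-drift mixture $\nu^\circ$ has $\sigma^2=\sigma^2_{\nu^\circ}>0$. Then*
$$R_m^*=g(\theta)-\frac{\sigma^2}{2m}\min_{s\in\mathbb R}\Big\{\theta s+\frac{s}{\exp(s)-1}\Big\}+O(m^{-2}). \tag{7}$$

*Proof.* Write
$$g(\theta)-(d_\nu-\lambda_m(\nu))=\big(g(\theta)-d_\nu-\theta\mu_\nu\big)+\big(\lambda_m(\nu)+\theta\mu_\nu\big).$$
The first term vanishes on mixtures of the two active modes, and is at least a constant times the mass on the other modes. The second is at least $\min\{\theta,1-\theta\}|\mu_\nu|$. Their sum is $O(1/m)$ at $\nu^\circ$, so only $\nu=\nu^\circ+O(1/m)$ matters for $U_m$.

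For such $\nu$, put $s=(m+1)\log z_\nu$, with $s=0$ if $\mu_\nu=0$. By (4), $s=O(1)$ and
$$\lambda_m(\nu)+\theta\mu_\nu=\frac{\sigma^2}{2(m+1)}\Big(\theta s+\frac{s}{\exp(s)-1}\Big)+O(m^{-2}).$$
The active modes have drifts of opposite signs. Thus, for large $m$, any fixed $s$ is realized by a mixture of them. This proves (7) for $U_m$, and hence for $U_{m-2}$. Apply Corollary 1. ∎

*Remark 3:* Label the two active modes $0$ and $1$. If they are mixed independently at random, the same expansion applied to the root in Remark 1 gives (7) with $\sigma^2+|\mu_0\mu_1|$ in place of $\sigma^2$. As the permitted rate loss tends to zero, scheduling therefore multiplies the required battery size by $\sigma^2/(\sigma^2+|\mu_0\mu_1|)$.

## IV. Optimization

### A. Two Modes and Any Battery Size

Let $\mathcal A=\{0,1\}$. If one mode is better in both coordinates, using it in every slot attains $R_m^*$. We may therefore assume
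$$e_1\ge e_0,\qquad d_1\le d_0. \tag{8}$$
We identify $\nu$ with $\alpha=\nu_1$. A *mechanical schedule* of slope $\alpha$ and phase $\phi$ is
$$a_t=\lceil t\alpha+\phi\rceil-\lceil(t-1)\alpha+\phi\rceil .$$

**Theorem 2.** *Assume (8). For every $m\ge1$ and $\alpha\in[0,1]$, every mechanical schedule of slope $\alpha$ attains $L_m(\alpha)$. Among schedules of frequency $\alpha$, it also minimizes the long-run average of $\Pr(I(t)>j)$ for every $j$. The function $L_m$ is continuous, and*
$$R_m^*=\max_{0\le\alpha\le1}\{\alpha d_1+(1-\alpha)d_0-L_m(\alpha)\}. \tag{9}$$

*Proof. Step 1: a cyclic cost.* For $\xi\in\mathbb R^n$, let
$$f(\xi)=\min\Big\{\sum_{t=1}^n(b_t-b_{t-1}-\xi_t)^+:\ b_t\in[0,m],\ b_0=b_n\Big\}.$$
This function is invariant under cyclic shifts. It differs from the number of misses by at most $m$: one direction is Lemma 1, and the other follows by taking $b_t=B_t$ for $1\le t\le n$.

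Extend $\xi$ periodically and let $W$ be a path with increments $\xi$. In terms of $V=b-W$, we are minimizing $\sum_{t=1}^n(V_t-V_{t-1})^+$ subject to $-W\le V\le m-W$, with $V+W$ periodic.

Suppose $W,W'$ have the same increment over a period, and let $V,V'$ be optimal for them. Then $V\vee V'$ is feasible for $W\wedge W'$, and $V\wedge V'$ is feasible for $W\vee W'$. Since $(x-y)^+$ is submodular,
$$f(W\vee W')+f(W\wedge W')\le f(W)+f(W'). \tag{10}$$

*Step 2: exchanging adjacent modes.* Let $P_a$ be the law of $\xi$ in mode $a$. We claim that
$$\omega_{ij}=P_1(i)P_0(j)-P_0(i)P_1(j)\ge0\qquad(i>j).$$
By continuity, assume all success probabilities are below one. With odds $\tilde e=e/(1-e)$ and $\tilde d=d/(1-d)$, the probabilities of $1,0,-1$ are proportional to $\tilde e,\ 1+\tilde e\tilde d,\ \tilde d$. Up to a positive factor, the three values of $\omega_{ij}$ are
$$\tilde e_1-\tilde e_0+\tilde e_0\tilde e_1(\tilde d_0-\tilde d_1),\quad \tilde d_0-\tilde d_1+\tilde d_0\tilde d_1(\tilde e_1-\tilde e_0),\quad \tilde e_1\tilde d_0-\tilde e_0\tilde d_1 .$$
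All are nonnegative by (8).

Thus changing $(a_s,a_{s+1})$ from $(0,1)$ to $(1,0)$ moves probability $\omega_{ij}$ from the increment pair $(j,i)$ to $(i,j)$, for each $i>j$. Each such move raises $W$ only at the site $s$ modulo $n$.

*Step 3: submodularity in the schedule.* Fix $0<k<n$ and let $\alpha=k/n$. Encode periodic words with $k$ ones per period by integer paths $N$ satisfying
$$N_t-N_{t-1}=a_t\in\{0,1\},\qquad N_{t+n}=N_t+k.$$
These paths form a lattice. Put $F(N)=\mathbb Ef(\xi)$.

A site $s$ modulo $n$ can be raised by one exactly when $(a_s,a_{s+1})=(0,1)$. Two distinct such sites involve disjoint pairs of slots. By Step 2 and independence, the mixed second difference of $F$ at these sites is a nonnegative combination of expected mixed differences of $f$. It is nonpositive by (10).

If $N\le N'$, we can pass from $N$ to $N'$ by single raises. Indeed, among sites with $N_s<N'_s$, choose one minimizing $N_s-s\alpha$. If $a_{s+1}=0$ or $a_s=1$, then $s+1$ or $s-1$, respectively, would be such a site with a smaller value. So $s$ can be raised.

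For arbitrary $N,N'$, take chains of raises from $N\wedge N'$ to each of them. The two chains change disjoint sets of sites. Summing the mixed differences over the grid formed by their joins gives
$$F(N\vee N')+F(N\wedge N')\le F(N)+F(N').$$

*Step 4: a mechanical minimizer.* The minimizers of $F$ are therefore closed under minima, as well as under translations. We take a minimum of translates, as in Aubry–Mather theory [13]. If $N$ is a minimizer, so is
$$\min_{s}\{N_{t-s}+\lceil s\alpha\rceil\}=\Big\lceil t\alpha+\min_r(N_r-r\alpha)\Big\rceil ,$$
where only $s$ modulo $n$ matters. This path is mechanical. Hence, for every word with $k$ ones, some mechanical word of slope $k/n$ has at most $2m$ more expected misses. For $k\in\{0,n\}$, the word is already mechanical.

*Step 5: passage to the limit.* Let $h_j(\alpha)$ be the expected number of misses per slot in the first $j$ slots of a mechanical schedule, averaged over a uniform phase. It is continuous in $\alpha$.

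Cut any word of length $n$ into blocks of length $j$, and average over the $j$ offsets. By Lemma 1, its expected number of misses per slot is within $m/j+O(j/n)$ of the average over its length-$j$ windows, each started empty.

The windows of a mechanical schedule have the phase-averaged distribution. For irrational slopes this holds in the limit, by equidistribution. For slope $k/n$ it holds exactly over $n$ consecutive windows. It follows that $h_j$ converges uniformly to a continuous function $h$, and that every mechanical schedule of slope $\alpha$ has limiting miss rate $h(\alpha)$. Together with Step 4, it also follows that any sequence of words with $n\to\infty$ and $k/n\to\alpha$ satisfies
$$\sum_{t\le n}\ell_t\ge nh(\alpha)-o(n). \tag{11}$$
Thus $L_m=h$, and (9) follows by passing to subsequences.

Finally, for $t\ge j$, we have $\Pr(I(t)>j)=(1-d_1)^i(1-d_0)^{j-i}$, where $i$ counts the ones in the last $j$ slots. This is convex in $i$, and the long-run mean of $i$ is $j\alpha$. A mechanical schedule has $i\in\{\lfloor j\alpha\rfloor,\lceil j\alpha\rceil\}$, so it is optimal by Jensen's inequality. ∎

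*Remark 4:* Both setups of [1] have $P_{e12}\ge P_{e2}$. The power-only mode can then be replaced by the joint mode without loss, so Theorem 2 gives an optimal schedule for every battery size. It applies likewise to time switching between $(P_{d1},0)$ and $(0,P_{e2})$.

### B. Many Modes and a Large Battery

With more than two modes, the lattice argument is unavailable. We show instead that optimal words use at most two modes away from their ends.

**Theorem 3.** *Suppose every mode has $d_a,e_a<1$ and $(d_a,e_a)\ne(0,0)$. Suppose also that $g$ has a unique minimizer $\theta\in[0,1]$, at which at most two modes are active. Then, for all sufficiently large $m$, $R_m^*$ is attained by a mechanical schedule on these modes. If only one is active, the constant schedule is optimal.*

The condition on $g$ holds whenever the modes are in general position, meaning that none has $d_a=e_a$ and no three are collinear. The proof does not give an explicit threshold for $m$.

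*Proof.* If $a$ is active at $\beta\ne\theta$, then $d_a+\beta\mu_a=g(\beta)>g(\theta)\ge d_a+\theta\mu_a$. Thus
$$\mu_a(\beta-\theta)>0. \tag{12}$$

Take a word of length $n$ that maximizes the expected number of actuations. Define a backward chain, a form of the Siegmund dual [14], by
$$\hat B_n=0,\qquad \hat B_{t-1}=[\hat B_t-\xi_t],$$
and let $X_t=\hat B_t-B_{t-1}$. For $b\in[0,m]$ we have $(x-b)^+=([x]-b)^++(x-m)^+$. Backward induction with this identity and (2) shows that the number of misses in slots $t,\dots,n$ is
$$(X_t-\xi_t)^++\sum_{s>t}(\hat B_s-\xi_s-m)^+ .$$
The variables $B_{t-1},\xi_t,\hat B_t$ are independent, and the last sum does not involve slot $t$. Hence, with $\beta_t=\Pr(X_t\ge1)$ and $\gamma_t=\Pr(X_t=0)$,
$$a_t\in\arg\max_a\{d_a+\beta_t\mu_a-\gamma_tw_a\}. \tag{13}$$
We will show that $\gamma_t$ is small and $\beta_t$ is close to $\theta$.

Put
$$\eta_t=\Pr(|X_t|\le1),\qquad c_t^j=\Pr(B_{t-1}=\hat B_t=j),\qquad p_t=\tfrac12+\tfrac12\mathbb E\operatorname{sgn}(\hat B_t-B_t).$$
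Each of $\gamma_t$, $c_t^j$ and $|\beta_t-p_t|$ is at most $\eta_t$. Both $\hat B_t-B_t$ and $\hat B_{t-1}-B_{t-1}$ have the sign of $X_t-\xi_t$, unless $B_{t-1}=\hat B_t\in\{0,m\}$. Evaluating these two exceptional cases gives
$$p_t-p_{t-1}=\tfrac12(u_{a_t}+w_{a_t})(c_t^m-c_t^0). \tag{14}$$

*Step 1: meetings of the chains force boundary meetings.* We claim that for each $\epsilon>0$ there are $T$ and $c>0$ such that, whenever $m>2T+1$ and $T<t\le n-T$,
$$\eta_t\ge\epsilon\quad\Longrightarrow\quad c_t^0+c_t^m\ge c. \tag{15}$$
Let $Q(T)$ be the largest atom of a sum of $T$ increments, over all words. Some mode occurs at least $T/|\mathcal A|$ times, and every mode has positive variance. Hence $Q(T)\to0$. Choose $T$ with $6Q(T)\le\epsilon/2$.

If $B$ avoids $\{0,m\}$ during $[t-1-T,t-1]$, it moves there by a sum of $T$ increments. This sum is independent of $(B_{t-1-T},\hat B_t)$. So the probability that this happens and $|X_t|\le1$ is at most $3Q(T)$. The same bound holds for $\hat B$ on $[t,t+T]$.

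Thus, w.p. at least $\epsilon/2$, we have $|X_t|\le1$ and both chains visit a boundary in these windows. It is the same boundary because $m>2T+1$. For some $j\in\{0,m\}$ and some times $s,s'$ in the two windows,
$$\Pr(B_s=j)\Pr(\hat B_{s'}=j)\ge\frac{\epsilon}{4(T+1)^2}.$$
Requiring the intervening increments to be zero costs a factor no smaller than $(\min_aP_a(0))^{2T}>0$. This proves (15).

*Step 2: the chains rarely meet.* Let $\eta^{(m)}$ be the supremum of $\eta_t$ over all $n$, all optimal words, and $m\le t\le n-m$. We claim that $\eta^{(m)}\to0$.

Suppose not, and shift the offending slots to time $0$. Pass to a subsequence with $m\to\infty$ along which, for each fixed $t\in\mathbb Z$, the mode $a_t$ stabilizes and $\beta_t,\gamma_t,\eta_t,p_t,c_t^0,c_t^m$ converge. Keep the same symbols for the limits. Let $W$ be the two-sided walk with independent increments given by the limiting modes. By (15), $c_0^0>0$ or $c_0^m>0$. Assume the former.

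Before taking limits, $B_t=0$ implies $W_s\ge W_t$ for the $m$ preceding times $s$. Similarly, $\hat B_t=0$ implies $W_s\ge W_t$ for the $m$ following times. Hence the limiting walk is bounded below on both half-lines with positive probability, and almost surely by the zero–one law.

If some $c_t^m$ were positive, the same argument would bound $W$ above. This is impossible because $Q(T)\to0$. So $c_t^m=0$ for all $t$, and (14) gives
$$p_{-\infty}>p_{+\infty},\qquad \sum_tc_t^0<\infty .$$
By (15), $\eta_t\to0$ as $t\to\pm\infty$. Therefore $\gamma_t\to0$ and $\beta_t\to p_{\pm\infty}$.

Since $W$ is bounded below, the strong law of large numbers shows that some mode with $\mu_a\le0$ occurs infinitely often in the past. Likewise, some mode with $\mu_a\ge0$ occurs infinitely often in the future. By (13), these modes are active at $p_{-\infty}$ and $p_{+\infty}$, respectively. Now (12) gives $p_{-\infty}\le\theta\le p_{+\infty}$, a contradiction. The case $c_0^m>0$ is the same with the boundaries exchanged and the inequalities reversed.

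*Step 3: $\beta_t$ stays near $\theta$.* Fix $\epsilon>0$ and let $m$ be large. By (12), (13) and Step 2, every slot in $[m,n-m]$ with $\beta_t>\theta+\epsilon$ uses a mode of positive drift. Choose $z>1$ and $0<\tau<1$ such that $M_a(z)\le\tau$ for all such modes.

Consider a run $(r,r']$ of these slots. Since $z^{[x]}\le z^x+1$, for $r\le s\le r'$ we have
$$\mathbb Ez^{\hat B_s}\le\tau^{r'-s}z^m+\frac1{1-\tau},\qquad \mathbb Ez^{m-B_s}\le\tau^{s-r}z^m+\frac1{1-\tau}. \tag{16}$$
If the run had length at least $m^2$, Markov's inequality at its midpoint would give
$$\beta_s\le\Pr(\hat B_s\ge m/2)+\Pr(B_{s-1}\le m/2)=o(1),$$
contrary to $\beta_s>\epsilon$. So all runs are shorter than $m^2$.

Now let $m^2+m\le t\le n-m$ and $\beta_t>\theta+\epsilon$. The maximal run $(r,r']$ containing $t$ has $r\ge m$ and $\beta_r\le\theta+\epsilon$. By (14) and (16),
$$p_t-p_r\le\sum_{s=r+1}^{t}c_s^m\le\sum_{i\ge0}\min\{\eta^{(m)},\tau^i\}+\frac{m^2z^{-m}}{1-\tau}=o(1).$$
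Hence $\beta_t\le\theta+2\epsilon$ for large $m$, uniformly in $n$, the optimal word, and $t$. Exchanging the boundaries and using modes of negative drift gives $\beta_t\ge\theta-2\epsilon$.

*Step 4: reduction to two modes.* For small $\epsilon$ and large $m$, (13) now permits only modes active at $\theta$, except in at most $m^2+2m$ slots. Replace the exceptional slots by an active mode. By the formula leading to (13), each replacement changes the expected number of actuations by a bounded amount, so the total loss does not grow with $n$.

If one mode is active, we are done. Two active modes have equal values of $(1-\theta)d_a+\theta e_a$, so they can be labeled to satisfy (8). Letting $n\to\infty$ and applying (11) completes the proof. ∎

### C. The Time-Average AoA

Let $\bar A=\limsup_n n^{-1}\sum_{t\le n}\mathbb EA(t)$. Mechanical schedules nearly minimize this quantity when misses are rare.

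**Corollary 3.** *In the setting of Theorem 2, suppose $m\ge2$ and $w_1,e_1,\alpha>0$. The value of $\bar A$ under a mechanical schedule of slope $\alpha$ exceeds its infimum over schedules of frequency $\alpha$ by at most*
$$\frac1{w_1}\Big(\frac{\lceil1/\alpha\rceil}{e_1}+\frac1{d_1}\Big)\lambda_{m-2}(\alpha). \tag{17}$$
*If the mean drift is positive, this gap decays at least exponentially in $m$.*

*Proof.* Every schedule has $A(t)\ge I(t)$. The mechanical schedule minimizes the time-average AoI, as we see by summing the tail probabilities in Theorem 2, which are bounded by $(1-d_1)^j$. It remains to bound its average of $A(t)-I(t)$.

This difference counts the slots $s$ after the last actuation and up to the last reception. For each of them, $B_{s-1}=0$ and no actuation occurs in $[s,t]$. Mode $1$ appears in every $\lceil1/\alpha\rceil$ consecutive slots. So, from an empty battery, the expected wait for an actuation is at most $\lceil1/\alpha\rceil/e_1+1/d_1$. Finally, $\Pr(B_{s-1}=0)\le\ell_s/w_1$, since $w_0\ge w_1$. Sum over $s$ and apply Theorems 1 and 2. ∎

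## V. Numerical Results

We evaluate the second setup of [1], where $P_{d1}=1$, $P_{d12}=0.34$, $P_{e2}=0.60$ and $P_{e12}=0.63$. By Remark 4, the relevant modes are $0=(1,0)$ and $1=(0.34,0.63)$. Their drifts balance at $\alpha^\circ=1/1.29\approx0.775$.

| Quantity | Random access | Mechanical schedule |
|---|---|---|
| Minimum peak AoA, $m=1$ | 3.02 | 2.73 |
| Variance in (7) | 0.645 | 0.355 |
| Time-average AoA as $m\to\infty$, then $\alpha\downarrow\alpha^\circ$ | 2.05 | 1.86 |

For $m=1$, every data-only slot empties the battery, so it suffices to compare blocks of $k$ joint slots followed by one data-only slot. The best choice is $k=3$, which yields $1.465$ expected actuations in four slots.

The second row shows that, for the same small loss in actuation rate, the optimal schedule needs about 45% less storage than the best random access policy.

In the third row, the proof of Corollary 3 shows that the AoA approaches the AoI. The mechanical schedule consists of blocks of four and five slots, whose expected AoI sums are $7.14$ and $9.71$. Their mean length is $4.45$.

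## VI. Conclusion

For memoryless channels with finitely many modes, we determined the minimum peak AoA without feedback to within two energy packets. The converse rests on one inequality that holds for every ordering of the transmissions. Mechanical schedules are exactly optimal with two modes, and with unreliable modes in general position once the battery is large. We have not determined the minimum time-average AoA when misses are frequent. That problem remains open, as do channels with memory and exact optimization with three or more modes at small battery sizes.
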